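# Spatial Channel Covariance Identification for the Hybrid MIMO Architecture: The Exact Number of Analog Combiners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid receiver with $N$ antennas and $M$ radio frequency (RF) chains sees the spatial covariance only through its analog combiner. Park and Heath showed that redrawing the combiner at every snapshot can succeed where a fixed combiner fails. We determine how many different combiners are needed. For their sparse Hermitian model with $L$ paths, $M<2L$ and $N\ge 4L$, the answer is $\max\{2,\lceil 2L^2/M^2\rceil\}$. In particular, two combiners suffice when $M=L$, for all path powers and correlations. For unstructured covariances and $2\le M<N$, the answer is three if $M\ge 2N/3$ and $\max\{4,\lceil N^2/M^2\rceil\}$ otherwise. The lower bounds hold for arbitrary complex combiners, and phase shifters with random phases attain them with probability one.

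## I. Introduction

Spatial covariance varies slowly and can be used to design the analog part of a hybrid multiple-input-multiple-output (MIMO) transceiver. One setting of the analog combiner, however, reveals only an $M\times M$ compression of it.

Park and Heath [1] addressed this difficulty by varying the combiner and exploiting the sparse Hermitian structure of the angular covariance. With a fixed combiner, their greedy estimators fail in simulations at $M=L$. With a new combiner at each snapshot, they recover the support asymptotically for $M\ge L$ and independent paths of equal power. Varying only the baseband combiner gains nothing [1, Prop. 2]. The relevant resource is thus the number $K$ of distinct analog combiners, and [1] treats the extremes $K=1$ and $K\to\infty$.

Other work also leaves this number undetermined. A single sensing matrix needs $M\ge2L$ to distinguish all jointly $L$-sparse signals [2]. The estimators in [3], [4] use a fresh matrix for every sample. The compression limits in [5] concern one sampler. The codebook of size $\lceil N/(M-1)\rceil$ in [6] requires a Toeplitz covariance, as produced by uncorrelated paths. Results on bisparse matrices [7] give orders of magnitude for other measurement models.

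For unstructured covariances, the parameter count $N^2/M^2$ appears in [8]. Generic ranks of block Khatri–Rao products with independent, unconstrained factors are considered in [9]. Here the factors are conjugates of each other and have unit-modulus entries. The best general sufficient condition we know comes from the dimension method of [10], [11]. Applied to the output power of each RF chain, it gives $\lceil 2L^2/M\rceil$ unconstrained combiners for the sparse model.

In this paper, we improve that count by a factor of order $M$ and reach the exact minimum. We show that positive semidefiniteness does not lower the threshold for random phases. We then find the exact minimum without sparsity, where the unit-modulus constraint is the main obstacle.

Our starting point is the method of [10], [11]. Stratifying a kernel by rank is an idea from Schofield's theory of general quiver representations [12], which offers another route to the unconstrained problem. Quivers are applied to a related rank problem in [13]. These tools do not cover phase shifters. For those we study the unit-modulus vectors of a linear space. They form one specified fiber of the modulus map, whose generic fiber dimension follows from [14].

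The notation is as follows. $X^*$ is the conjugate transpose, $\bar X$ the conjugate, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. $\mathbb T$ is the unit circle. $\mathbb H_n$ is the real space of $n\times n$ Hermitian matrices, and $\mathbb H(S)$ consists of Hermitian matrices supported on $S\times S$. The symbols $u,v,w$ denote row vectors. Dimensions are real unless written $\dim_{\mathbb C}$, except that codimensions of complex linear subspaces are complex.

## II. System Model and Preliminaries

### A. System model

At snapshot $t$, the receiver picks a combiner from a codebook $W_1,\dots,W_K\in\mathbb C^{M\times N}$ and observes
$$y_t=W_{k(t)}(h_t+n_t),\qquad h_t=Ag_t .$$
The noise is white, independent of the channel, and has known variance $\sigma^2$. The dictionary belongs to a uniform linear array: $A_{n,l}=z_l^{\,n-1}$ with distinct $z_1,\dots,z_D\in\mathbb T$.

Put $\Phi_k=W_kA$ and $X=\mathbb E[g_tg_t^*]$. Averaging $y_ty_t^*$ for each combiner and subtracting the noise term gives, in the limit,
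$$F(X)=(\Phi_1X\Phi_1^*,\dots,\Phi_KX\Phi_K^*).$$
For independent circular Gaussian snapshots, $F(X)$ determines the distribution of the data.

Let $\mathcal H_L$ be the set of matrices in $\mathbb H_D$ with at most $L$ nonzero rows. This is the constraint set of the covariance matching problem in [1, Sec. III-B]. Let $\mathcal H_L^+$ be its positive semidefinite part. A codebook *identifies* a class if $F$ is injective on it. A *random-phase codebook* has independent entries uniform on $\mathbb T$.

### B. Preliminaries: dimension counting

We use four standard facts [15], [16].

- **(F1)** If a semialgebraic map has a $d$-dimensional image and its nonempty fibers have dimension at most (at least) $e$, its domain has dimension at most (at least) $d+e$. The matrices of rank at most $a\le n$ in $\mathbb H_n$ form a set of dimension $2na-a^2$.
- **(F2)** A real-analytic function on a connected manifold is identically zero or nonzero almost everywhere. A nonzero Laurent polynomial does not vanish identically on the torus.
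- **(F3)** The real points of a complex variety $\mathcal V$ have dimension at most $\dim_{\mathbb C}\mathcal V$. We use coordinates in which the real points are pairs $(u,\bar u)$ or Hermitian matrices.
- **(F4)** A hyperplane meets an irreducible complex projective variety of dimension $d\ge1$ in a nonempty set of complex dimension at least $d-1$. A smooth point lies on only one irreducible component.

## III. Counting Analog Combiners: Two Key Ideas

### A. Sorting ambiguities by rank

Identification fails when a nonzero difference $Z$ satisfies $F(Z)=0$. Each combiner contributes $M^2$ real equations, but these are dependent when $Z$ has low rank. To measure the loss, define
$$c(m,a)=m^2-(m-a/2)_+^2 .$$
The ratio $c(m,a)/m^2$ is nonincreasing in $m$, so
$$c(M,a)\ge (M/m)^2\,c(m,a)\qquad (m\ge M). \tag{1}$$
The function $\rho^2+(M-\rho)a$ decreases for $\rho\le a/2$, so
$$\rho^2+(M-\rho)a\ge c(M,a)\qquad(0\le\rho\le\min\{M,a/2\}). \tag{2}$$

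**Lemma 1.** *If $Z\in\mathbb H_n$ has rank $a$, then $\{B\in\mathbb C^{M\times n}:BZB^*=0\}$ has real codimension at least $c(M,a)$.*

*Proof:* After factoring out the kernel, assume that $n=a$. Consider solutions of rank $\rho$. Their row space is isotropic for $Z$, so $2\rho\le a$. Choose $\rho$ independent rows, forming $B_0$. The map $B_0\mapsto B_0ZB_0^*$ is a submersion at full-rank matrices, which gives codimension $\rho^2$. Each other row lies in the span of these rows, which adds $2(a-\rho)\ge a$. Now apply (2). ∎

### B. Using antenna symmetry to handle phase shifters

Lemma 1 fails on the torus. For example, $wZw^*=0$ for every $w\in\mathbb T^N$ if $Z$ is diagonal with zero trace. The next lemma shows that, on suitable subspaces, diagonal matrices are the only such obstruction.

Call a subspace $H\subseteq\mathbb C^N$ of codimension $j$ *uniform* if each of its nonzero vectors has more than $j$ nonzero entries. Equivalently, $H=\{w:wQ=0\}$ for an $N\times j$ matrix $Q$ with no zero $j\times j$ minor.

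**Lemma 2.** *Let $H$ be uniform of codimension $j<N$.*

*(a) $\dim(H\cap\mathbb T^N)\le\max\{N-2j,1\}$.*

*(b) Let $N\ge2j+3$ and $Z\in\mathbb H_N$. If $\{w\in H\cap\mathbb T^N:wZw^*=0\}$ has dimension $N-2j$, then some real diagonal $\Delta$ satisfies $u(Z-\Delta)v^*=0$ for all $u,v\in H$.*

*Proof:* See Appendix A. ∎

Uniformity comes from symmetry. If almost every codebook had an ambiguity, a generic ambiguity could not favor any set of antennas. Appendix D uses this to show that all subspaces arising in the count are uniform.

## IV. Theoretical Analysis for Sparse Channels

We first find the smallest codebook that identifies $\mathcal H_L$. We then show that random phases have the same threshold on $\mathcal H_L^+$. Define
$$K_{\rm s}(L,M)=\begin{cases}1,&M\ge2L,\\ \max\{2,\lceil 2L^2/M^2\rceil\},&M<2L.\end{cases}$$

**Theorem 1.** *Let $N\ge4L$ and $D\ge2L$. If $K\ge K_{\rm s}(L,M)$, a random-phase codebook identifies $\mathcal H_L$ with probability one. If $K<K_{\rm s}(L,M)$, no complex codebook identifies $\mathcal H_L$.*

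*Proof:* See Appendix B. ∎

The threshold depends on neither the array size nor the grid size. One codebook serves all supports, powers and correlations, including fully coherent paths, and $M$ may be smaller than $L$.

Identification also gives a consistent estimator. Let $\hat Y$ collect the $K$ noise-corrected sample covariances, and let $\hat X$ minimize $\|\hat Y-F(\cdot)\|_F$ over $\mathcal H_L$. Let $\gamma>0$ be the least singular value of $F$ on the finitely many spaces $\mathbb H(S)+\mathbb H(S')$ with $|S|=|S'|=L$. Then
$$\|\hat X-X\|_F\le(2/\gamma)\,\|\hat Y-F(X)\|_F .$$
Cycling through the codebook over $T$ independent Gaussian snapshots therefore gives mean squared error $O(1/T)$.

A true covariance is positive semidefinite, which might be expected to remove the ambiguities below the threshold. For random phases it does not.

**Theorem 2.** *Fix $L$, $M$ and $K<K_{\rm s}(L,M)$, and let $A$ be the $N\times N$ discrete Fourier matrix. The probability that a random-phase codebook identifies $\mathcal H_L^+$ tends to zero as $N\to\infty$.*

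*Proof:* See Appendix C. ∎

## V. Extension to Other Scenarios

### A. Extension to channels without sparsity

Now let $R=\mathbb E[h_th_t^*]$ be arbitrary. This allows off-grid paths, diffuse scattering and uncalibrated arrays. The measurements are $F_W(R)=(W_kRW_k^*)_{k\in[K]}$. Define
$$K_{\rm u}(N,M)=\begin{cases}1,&M\ge N,\\ 3,&2N/3\le M<N,\\ \max\{4,\lceil N^2/M^2\rceil\},&M<2N/3.\end{cases}$$

**Theorem 3.** *Let $2\le M\le N$. If $K\ge K_{\rm u}(N,M)$, then $F_W$ is injective on $\mathbb H_N$ with probability one for a random-phase codebook. An injective codebook also exists over any prescribed set of $2M+1$ phases. If $K<K_{\rm u}(N,M)$, every complex codebook gives the same measurements for two distinct positive definite matrices.*

*Proof:* See Appendix D. ∎

Amplitude control therefore saves no combiners once there are two RF chains. With one RF chain and $N\ge2$, phase shifters cannot see traceless diagonal matrices, however large $K$ is. Under Theorem 3, $R$ is recovered by linear least squares.

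### B. Extension to a single fixed channel

If the channel is fixed before the codebook is drawn, the leading factor of two in Theorem 1 disappears.

**Proposition 1.** *Let $N\ge4L$ and $D\ge2L$, and fix $X\in\mathcal H_L^+$ with exactly $L$ nonzero rows. For a random-phase codebook, $X$ is almost surely the only element of $\mathcal H_L$ with measurements $F(X)$ if and only if $K\ge K_{\rm u}(L,M)$ and $KM^2>L^2$.*

*Proof:* Complex sensing matrices that are injective on $\mathbb H_L$ exist exactly when $K\ge K_{\rm u}(L,M)$. This is Theorem 3 for $2\le M\le L$ and is clear for $M\ge L$. For $M=1$, it holds because rank-one matrices span $\mathbb H_L$.

Let $S$ be the support of $X$. If $K<K_{\rm u}(L,M)$, we can add to $X$ a nonzero kernel element in $\mathbb H(S)$. Otherwise, Lemma 3 in Appendix B shows that $F$ is almost surely injective on every $\mathbb H(S')$ with $|S'|=L$. If $KM^2=L^2$, these restrictions are also onto, so a support disjoint from $S$ gives a second solution.

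Finally, let $KM^2>L^2$ and $S'\ne S$. Choose the sensing columns in $S'$ so that $F$ is injective on $\mathbb H(S')$. Some nonzero $(\Lambda_k)\in\mathbb H_M^K$ is orthogonal to $F(\mathbb H(S'))$. Take $l\in S\setminus S'$. As a polynomial in the columns $\phi_{k,l}$, the sum $\sum_k{\rm Tr}(\Lambda_k\Phi_kX\Phi_k^*)$ has quadratic part $X_{ll}\sum_k\phi_{k,l}^*\Lambda_k\phi_{k,l}$. This is nonzero because $X_{ll}>0$. Hence some sensing matrices are injective on $\mathbb RX+\mathbb H(S')$, and Lemma 3 completes the proof. ∎

## VI. Numerical Examples

The table evaluates the formulas for $N=64$ and $L=8$, the sizes simulated in [1].

| RF chains $M$ | 2 | 4 | 6 | 7 | 8 | 16 |
|---|---|---|---|---|---|---|
| Output powers only, $\lceil 2L^2/M\rceil$ | 64 | 32 | 22 | 19 | 16 | 8 |
| All sparse channels (Theorem 1) | 32 | 8 | 4 | 3 | 2 | 1 |
| One sparse channel (Proposition 1) | 17 | 5 | 3 | 3 | 2 | 1 |
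| All covariances (Theorem 3) | 1024 | 256 | 114 | 84 | 64 | 16 |

At $M=8$, no estimator can identify the sparse covariances with a fixed combiner, and a second combiner removes every ambiguity. In the unstructured case, antenna selection must observe every pair of antennas. It needs at least $2016$ settings for $M=2$ and $72$ for $M=8$, against $1024$ and $64$ for phase shifters.

## VII. Conclusions

We determined the exact number of analog combiners needed to identify sparse Hermitian and unstructured covariances, and showed that random phases attain both numbers. The results concern identifiability. We have not bounded the conditioning $\gamma$, and the sparse estimator above searches over supports. Theorem 2 also leaves open whether a specially designed codebook can exploit positivity.

## Appendix A: Proof of Lemma 2

For $I\subseteq[N]$, let $H_I$ consist of the vectors of $H$ supported in $I$. Uniformity gives $\dim_{\mathbb C}H_I=(|I|-j)_+$. Thus $H_I$ contains a vector with support exactly $I$ whenever $|I|>j$. Moreover, a vector that annihilates $H$ and has $j$ zero entries is zero. The same statements hold for $\bar H$.

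*Step 1: dimension.* Put $\delta=N-2j-1$ and
$$\mathcal C=\{([u],[v])\in\mathbb P(H)\times\mathbb P(\bar H):u_1v_1=\dots=u_Nv_N\}.$$
Call $I$ *admissible* if $j<|I|<N-j$. In the Segre embedding, $u_1v_1=0$ is a hyperplane. Its intersection with $\mathcal C$ consists of the pairs with disjoint supports. It is therefore the union, over admissible $I$, of
$$\mathcal C_I=\mathbb P(H_I)\times\mathbb P(\bar H_{[N]\setminus I}).$$
Each $\mathcal C_I$ is irreducible of complex dimension $\delta-1$. By (F4), $\dim_{\mathbb C}\mathcal C\le\max\{\delta,0\}$.

The variety $\{(u,v)\in H\times\bar H:u_lv_l=1\text{ for all }l\}$ maps to $\mathcal C$ with fibers of complex dimension one. Its real points form $H\cap\mathbb T^N$. Hence (F3) proves (a).

*Step 2: vanishing on disjoint supports.* Under the hypotheses of (b), $\delta\ge2$. The same use of (F3) shows that $\beta(u,v)=uZv^T$ vanishes on a component $\mathcal C_0$ of complex dimension $\delta$. By (F4), $\mathcal C_0$ contains some $\mathcal C_I$.

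Suppose that $I$ and $I\cup\{l\}$ are both admissible, with $l\notin I$. Choose $u\in H$ with support $I$ and $v\in\bar H$ with support $[N]\setminus(I\cup\{l\})$. This pair lies in both $\mathcal C_I$ and $\mathcal C_{I\cup\{l\}}$.

We claim that it is a smooth point of $\mathcal C$. A dependence among the differentials of the $N-1$ defining equations is a vector $\lambda$ with $\sum_i\lambda_i=0$ such that $(\lambda_iv_i)_i$ annihilates $H$ and $(\lambda_iu_i)_i$ annihilates $\bar H$. Both vectors have more than $j$ zeros, so both vanish. Thus $\lambda$ is supported on $\{l\}$, and its zero sum gives $\lambda=0$.

By (F4), $\mathcal C_0$ contains $\mathcal C_I$ if and only if it contains $\mathcal C_{I\cup\{l\}}$. There are at least two admissible sizes, so insertions and deletions connect all admissible sets. Hence $\beta$ vanishes on all pairs in $H\times\bar H$ with disjoint supports.

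*Step 3: the form is diagonal.* Let $I\cup J=[N]$, $I\cap J=\{l\}$ and $|I|,|J|>j$. On $H_I\times\bar H_J$, the form $\beta$ vanishes when $u_l=0$ or $v_l=0$. It therefore equals $d\,u_lv_l$ there, for a constant $d$.

If $|J|>j+1$, moving an index $m\ne l$ from $J$ to $I$ preserves $d$, because both formulas hold on $H_I\times\bar H_{J\setminus\{m\}}$. These moves and their reverses connect all choices of $(I,J)$, so $d=d_l$ depends only on $l$. Consequently,
$$\beta'(u,v)=\beta(u,v)-\sum_ld_lu_lv_l$$
vanishes whenever the supports share at most one index.

We show that $\beta'=0$ by induction on the size of the shared set $O$. Let $|O|\ge2$. Enlarge the supports of $u,v$ to sets $I,J$ with $I\cup J=[N]$ and $I\cap J=O$. One of them, say $I$, has at least $j+2$ elements. For distinct $l,m\in O$, counting dimensions gives $H_I=H_{I\setminus\{l\}}+H_{I\setminus\{m\}}$. So $u$ is a sum of two vectors that share fewer indices with $v$, and $\beta'(u,v)=0$.

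Taking Hermitian parts proves (b) with $\Delta={\rm diag}({\rm Re}\,d_l)$. ∎

## Appendix B: Proof of Theorem 1

For complex matrices $B=(B_1,\dots,B_K)$ with $M$ rows, write $F_B(Z)=(B_kZB_k^*)_k$.

**Lemma 3.** *Let $N\ge4L$ and $|U|=2L$, and let $\mathcal E$ be a subspace of $\mathbb H(U)$. If some $F_B$ is injective on $\mathcal E$, then $F$ is almost surely injective on $\mathcal E$ for a random-phase codebook.*

*Proof:* Let $A_U$ contain the columns of $A$ indexed by $U$. Its first two blocks of $2L$ rows, $A_1$ and $A_2$, are invertible by the Vandermonde formula. Put $G=A_2A_1^{-1}$.

Choose $w\in\mathbb T^N$ equal to $1$ on the first block and $e^{{\rm i}\theta}$ on the second. The image of the derivative of $w\mapsto wA_U$ contains
$${\rm i}\,(\mathbb R^{2L}+e^{{\rm i}\theta}\mathbb R^{2L}G)A_1 .$$
This is all of $\mathbb C^{2L}$ if $\det(e^{{\rm i}\theta}G-e^{-{\rm i}\theta}\bar G)\ne0$. That holds for some $\theta$, since the leading coefficient is $\det G$.

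The attainable tuples $(W_kA_U)_k$ thus contain an open set. Some maximal minor of $F_B|_{\mathcal E}$ is a nonzero real polynomial in $B$, and it cannot vanish on that set. Now apply (F2). ∎

*Necessity.* Take disjoint sets $S,S'$ of size $L$. Identification requires injectivity on $\mathbb H(S)\oplus\mathbb H(S')$, so $KM^2\ge2L^2$. If $K=1$ and $M<2L$, there are vectors $x,x'$ supported on $S,S'$, not both zero, with $\Phi_1x=\Phi_1x'$. Then $xx^*$ and $x'x'^*$ are distinct and have the same measurements.

*Sufficiency.* By Lemma 3, it suffices to find an injective $F_B$ on each $\mathcal E=\mathbb H(S)+\mathbb H(S')$ with $|S|=|S'|=L$. For $M\ge2L$, take $B_1$ of full column rank. For $L<M<2L$, use only $L$ rows. We may thus assume that $M\le L$.

Put $P=S\setminus S'$, $Q=S'\setminus S$, $d=|P|=|Q|$ and $n=L+d$. Then $\mathcal E$ consists of the matrices in $\mathbb H_n$ whose $P\times Q$ block is zero.

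Write an element of rank $a$ as $G\Sigma G^*$, where $G\in\mathbb C^{n\times a}$ has full column rank and $\Sigma$ is diagonal with entries $\pm1$. The row blocks of $G$ satisfy $G_P\Sigma G_Q^*=0$. Requiring ${\rm rank}\,G_P=b$ and then imposing this equation gives real codimension
$$2(d-b)(a-b)+2db=2da-2b(a-b)\ge2da-a^2/2 .$$
The fibers of $G\mapsto G\Sigma G^*$ are free orbits of the unitary group of $\Sigma$, which has dimension $a^2$. So the elements of rank $a$ in $\mathcal E$ have dimension at most
$$2na-(2da-a^2/2)-a^2=2c(L,a).$$

Let $\mathcal B=(\mathbb C^{M\times n})^K$ and $\mathcal I_a=\{(B,Z)\in\mathcal B\times\mathcal E:F_B(Z)=0,\ {\rm rank}\,Z=a\}$. For any $K$, Lemma 1 and (1) give
$$\dim\mathcal I_a\le\dim\mathcal B+2c(L,a)-Kc(M,a)\le\dim\mathcal B+(2L^2-KM^2)\frac{c(L,a)}{L^2}. \tag{3}$$
When $KM^2\ge2L^2$, this is at most $\dim\mathcal B$. If every $F_B$ had a nonzero kernel, $\bigcup_{a\ge1}\mathcal I_a$ would have dimension at least $\dim\mathcal B+1$. Hence some $F_B$ is injective. ∎

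## Appendix C: Proof of Theorem 2

For $K=1$, the rank-one ambiguity in Appendix B applies to every codebook. Let $K\ge2$. Then $h=2L^2-KM^2\ge1$ and $M<L$. Let $\mathcal E=\mathbb H_L\oplus\mathbb H_L$ be the block diagonal space of two disjoint supports.

*Step 1: an invertible ambiguity.* The kernel of $F_B$ on $\mathcal E$ always has dimension at least $h$. By (3), $\dim\mathcal I_a\le\dim\mathcal B+h$, with strict inequality for $a<2L$. Thus, for almost every $B$, the kernel has dimension exactly $h$ and contains an invertible matrix. In particular, $F_B$ is then onto.

*Step 2: the required signature.* Let $\mathcal V$ consist of the complex triples $(Z,B,C)$ such that $Z$ is block diagonal and invertible, and $B_k,C_k\in\mathbb C^{M\times2L}$ satisfy ${\rm rank}\,B_k=M$ and $B_kZC_k^T=0$. It is a vector bundle over the irreducible set of pairs $(Z,B)$. Hence it is irreducible, with
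$$\dim_{\mathbb C}\mathcal V=2L^2+K(4ML-M^2).$$
Let $\mathcal V'$ be the closed subset on which $X\mapsto(B_kXC_k^T)_k$, acting on complex block diagonal matrices, is not onto. Step 1 shows that $\mathcal V'\ne\mathcal V$, so $\mathcal V'$ has smaller dimension.

The real points of $\mathcal V$ have $Z=Z^*$ and $C=\bar B$. One of them is
$$Z={\rm diag}(I_L,-I_L),\qquad B_k=[E\ \ E],\qquad E=[I_M\ \ 0]\in\mathbb C^{M\times L}.$$
By the submersion in Lemma 1, the nearby real points form a manifold of dimension $\dim_{\mathbb C}\mathcal V$. By (F3), they do not all lie in $\mathcal V'$.

We obtain a surjective $F_B$ whose kernel contains ${\rm diag}(X,-X')$ with $X,X'\succ0$. Kernels of surjective maps vary continuously. Such an ambiguity therefore exists for all $B$ in a nonempty open set $\Omega$.

*Step 3: many supports.* Fix $r$ disjoint groups of $2L$ dictionary columns. These columns are orthogonal and have unit-modulus entries. By the multivariate Lindeberg theorem, the corresponding entries of $N^{-1/2}\Phi_k$ converge jointly to independent standard complex Gaussians.

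Let $p>0$ be the Gaussian measure of $\Omega$. Since $\Omega$ is open, the lower limit of the probability that some group falls in $\Omega$ is at least $1-(1-p)^r$. That event gives two distinct elements of $\mathcal H_L^+$ with equal measurements. Let $r\to\infty$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: necessity.* It suffices to find a nonzero $Z\in\ker F_W$, since $I_N$ and $I_N+\epsilon Z$ then have equal measurements. Such a $Z$ exists if $KM^2<N^2$.

For two combiners and $M<N$, take nonzero $x_k\in\ker W_k$, choosing them equal if they are parallel. Then $Z=x_1x_2^*+x_2x_1^*$ works.

For three combiners and $M<2N/3$, the kernel dimensions sum to more than $N$. So there are $x_k\in\ker W_k$, not all zero, with $x_1+x_2+x_3=0$. If $x_1,x_2$ are independent, take $Z={\rm i}(x_1x_2^*-x_2x_1^*)$. Otherwise two kernels share a nonzero vector, and the two-combiner construction applies.

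*Step 2: reduction to one example.* Let $V_k$ be the entrywise reciprocal of $W_k$. On the torus, the complexification of $F_W$ is $Z\mapsto(W_kZV_k^T)_k$. Its maximal minors are Laurent polynomials in the entries of $W$. By (F2), one injective example with nonzero complex entries gives injectivity for almost all phases.

Each variable occurs with exponent $1$ in at most $M$ rows of this map, and with exponent $-1$ in at most $M$ rows. Its exponent in a minor therefore lies in $[-M,M]$. A nonzero minor cannot vanish on a grid with $2M+1$ nonzero values per variable. So one example also proves the claim about prescribed phases.

*Step 3: the case $N\le2M$.* Let $I,J\subseteq[N]$ have size $M$. Since $M\ge2$, they can be ordered as $(\alpha_i)$ and $(\beta_i)$ with $\alpha_i\ne\beta_i$ for every $i$. Let row $i$ of a combiner equal $\tau^{-1}$ at $\alpha_i$, $\tau$ at $\beta_i$, and $1$ elsewhere. As $\tau\to0$, the matrix $\tau^2W_kZV_k^T$ tends to the $I\times J$ submatrix of $Z$.

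It thus suffices to cover $[N]^2$ by $K_{\rm u}$ such rectangles. One suffices if $M=N$. If $M\ge2N/3$, use $I_k\times I_k$ for three sets with pairwise disjoint complements. If $M\ge N/2$, use the four products of two sets that cover $[N]$.

*Step 4: a generic ambiguity is uniform.* From now on, $N\ge2M+1$ and $KM^2\ge N^2$. Suppose that the minimum $h$ of $\dim\ker F_W$ over unit-modulus codebooks is positive. By (F2), it is attained almost everywhere.

Put $G_W=F_W^*F_W$, where the adjoint uses Frobenius inner products, and write $\det(\lambda-G_W)=\lambda^hq_W(\lambda)$. For almost every $W$, the operator $q_W(G_W)$ is a nonzero multiple of the orthogonal projector onto the kernel. Thus
$$Z=q_W(G_W)R,\qquad R\in\mathbb H_N,$$
parametrizes the kernel and is analytic in $(W,R)$.

This $Z$ is unchanged by permuting the combiners or the rows of one combiner. For a permutation matrix $P$, replacing $W_k$ by $W_kP$ and $R$ by $P^TRP$ replaces $Z$ by $P^TZP$. Write $w_{k,i}$ for row $i$ of $W_k$. We claim that there are constants $a\ge1$ and $\rho$ such that the following hold for all $k$ and almost every $(W,R)$.

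1. ${\rm rank}\,Z=a$, ${\rm rank}\,W_kZ=\rho$, and ${\rm rank}\,W_k=M$.
2. For $0\le j\le\rho$, the space $H_{k,j}=\{w:wZw_{k,i}^*=0\text{ for }i\le j\}$ is uniform of codimension $j$.
3. The space $H_k'=\{w:wZ\in{\rm span}(w_{k,1}Z,\dots,w_{k,\rho}Z)\}$ is uniform of codimension $a-\rho$.
4. If $N\le M^2-M+1$, no nonzero diagonal $\Delta$ satisfies $W_k\Delta W_k^*=0$.

Property 1 follows from (F2) and symmetry. For property 2, some $j\times j$ minor of $W_kZ$ is not identically zero. The symmetries act transitively on these minors, so all of them are nonzero almost everywhere.

For property 3, some $a-\rho$ rows of $Z$ complete $w_{k,1}Z,\dots,w_{k,\rho}Z$ to a basis of the row space of $Z$. By (F2) and antenna symmetry, every choice of $a-\rho$ rows does so almost everywhere. This is the required uniformity.

For property 4, the $M^2-M+1$ functions $1$ and $x_i\bar x_{i'}$, $i\ne i'$, are linearly independent on $\mathbb T^M$. Their evaluations at $N\le M^2-M+1$ generic columns therefore have rank $N$.

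Let $\mathcal I$ be the semialgebraic set of pairs $(W,Z)$ with $F_W(Z)=0$ and properties 1–4. Over almost every $W$, it contains almost all of the kernel. Hence
$$\dim\mathcal I\ge KMN+1. \tag{4}$$

*Step 5: counting row by row.* Isotropy gives $2\rho\le a$. Call $(k,j)$, with $j<\rho$, *exceptional* if $Z-\Delta$ vanishes on $H_{k,j}\times H_{k,j}$ for some real diagonal $\Delta$. This depends only on $Z$ and the first $j$ rows of $W_k$.

Fix $Z$ and these rows, and consider the possible values of $w_{k,j+1}\in\mathbb T^N$.

- If $j<\rho$, the row lies in $H_{k,j}$ and satisfies $wZw^*=0$. Since $N\ge2j+3$, Lemma 2 gives codimension at least $2j$. It gives at least $2j+1$ unless $(k,j)$ is exceptional.
- If $\rho\le j<M$, the row lies in $H_k'$. Here $a<N$, since $W_kZ$ has smaller rank than $W_k$. Lemma 2(a) gives codimension at least $\min\{2(a-\rho),N-1\}\ge a$.

Consider the part of $\mathcal I$ with no exceptional pair. By (2), each combiner has codimension at least $\rho^2+(M-\rho)a\ge c(M,a)$. The matrices $Z$ have dimension at most $2Na-a^2=4c(N/2,a)$, which is at most $Kc(M,a)$ by (1). So this part has dimension at most $KMN$.

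*Step 6: the exceptional parts.* Partition the rest of $\mathcal I$ by the least $s$ for which some $(k,s)$ is exceptional. The corresponding $Z-\Delta$ vanishes on a subspace of codimension $s$, so
$${\rm rank}(Z-\Delta)\le2s<2\rho\le a .$$
Thus $\Delta\ne0$. All rows of $W_k$ lie in $H_{k,s}$, so $W_k\Delta W_k^*=0$. This gives ${\rm Tr}\,\Delta=0$ and, by property 4,
$$N\ge M^2-M+2. \tag{5}$$
As a traceless diagonal matrix plus a matrix of rank at most $2s$, $Z$ ranges over a set of dimension at most $N-1+4Ns-4s^2$.

In each combiner, the rows with $j<s$ contribute codimension at least $s^2$ in total. The row with $j=s$ contributes at least $2s$, and each later row contributes at least $2s+2$. The sum is $2M(s+1)-(s+1)^2-1$. So this part has dimension at most $KMN-f(s)$, where
$$f(s)=K\big[2M(s+1)-(s+1)^2-1\big]-(N-1+4Ns-4s^2).$$

We show that $f\ge0$ on $[0,M-1]$. Since $K\ge4$, the function is concave, so it suffices to check the endpoints. First,
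$$f(0)=2K(M-1)-N+1\ge KM-N+1>0 .$$
Second,
$$f(M-1)=K(M^2-1)-N^2-N+1+(N-2M+2)^2 .$$
Put $x=N/M$, so that $K\ge x^2$. If $x\ge3$, then $M\ge2$ gives
$$f(M-1)\ge(x-2)^2M^2+(3x-8)M+5-x^2\ge3x^2-10x+5>0 .$$
If $x<3$, then (5) and $N\ge2M+1$ leave only $(N,M)=(5,2)$ and $(8,3)$. In the first case, $K\ge7$ and $f(1)\ge1$. In the second, $K\ge8$ and $f(2)\ge9$.

Every part of $\mathcal I$ therefore has dimension at most $KMN$, contradicting (4). Hence $h=0$, and Step 2 completes the proof. ∎
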